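\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\epsilon}

\title{An Elementary Proof of the Nearly Tight Bounds\\ for Proper Learning of Halfspaces with a Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

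\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Diakonikolas, Kane and Manurangsi on proper agnostic learning of $\gamma$-margin halfspaces within a constant factor. For the upper bound, we obtain error $1.01\cdot\opt_\gamma+\eps$ from $O(1/(\eps^2\gamma^2))$ samples in time $\poly(d/\eps)\cdot 2^{O(1/\gamma^2)}$. The analysis uses the ordinary Perceptron and no margin-based generalization bound. For the lower bound, we show that a proper learner with any constant approximation ratio and running time $\poly(d/\eps)\cdot 2^{(1/\gamma)^{2-\zeta}}$ would solve 3SAT in time $2^{O(n^{1-\zeta/4})}$. The original proof rests on the Moshkovitz--Raz PCP theorem. Ours uses no PCP theorem, only polynomial interpolation and counting.
\end{abstract}

\section{Introduction}

\subsection{Background and Problem Definition}

A vector $\bw\in\R^d$ defines the halfspace $h_\bw$, which labels $\bx$ by $+1$ if $\langle\bw,\bx\rangle\ge0$ and by $-1$ otherwise. When some halfspace separates the data with a margin, the Perceptron algorithm finds a separator quickly~\cite{Ros58,Nov62}. We are concerned with the agnostic setting, where no separator need exist.

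The learner receives i.i.d.\ examples from an arbitrary distribution $\D$ on $\B_d\times\{\pm1\}$, where $\B_d$ is the Euclidean unit ball, together with parameters $\gamma,\eps\in(0,1)$. Write
\[
\err_{0-1}(\bw)=\pr_{\D}[h_\bw(\bx)\ne y],\qquad
\err_\gamma(\bw)=\pr_{\D}[y\langle\bw,\bx\rangle\le\gamma],\qquad
\opt_\gamma=\min_{\|\bw\|_2\le1}\err_\gamma(\bw).
\]
A \emph{proper $\alpha$-agnostic learner} returns, with probability at least $9/10$, a vector $\bw$ with $\err_{0-1}(\bw)\le\alpha\cdot\opt_\gamma+\eps$.

\subsection{Related and Prior Work}

Diakonikolas, Kane and Manurangsi~\cite[Theorem 1.1]{DKM19} gave a proper $1.01$-agnostic learner with $O(1/(\eps^2\gamma^2))$ samples and running time $\poly(d/\eps)\cdot2^{\tilde O(1/\gamma^2)}$. They also showed, under the randomized Exponential Time Hypothesis (ETH), that for no constant $\alpha$ can the power $2$ of $1/\gamma$ be replaced by a smaller constant.

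Their algorithm is spectral. The same authors later found a much simpler one, with running time $\poly(d/\eps)\cdot2^{O(1/\gamma^2)}$~\cite{DKM20}. It feeds randomly chosen margin errors to an online learner, in the hope that none of them is noisy, and restarts many times. Its analysis invokes Gentile's approximate maximum margin algorithm and margin-based generalization bounds. This is the simplest earlier proof of the upper bound that we know. Our learner keeps its central idea, which is that a mistake bound limits how much has to be guessed. Indexing the runs of an online learner by small sets of rounds comes from~\cite{BPS09}, and choosing among online hypotheses with a fresh sample comes from~\cite{Lit89}.

The only earlier proof of the lower bound that we know is the original one, which starts from the almost linear size two-query PCP of Moshkovitz and Raz~\cite{MR10}. Our route goes through Hitting Set, and its ingredients have precedents. Reductions from covering problems to halfspace learning are classical~\cite{HSV95,ABSS97}. Lin~\cite{Lin19} and Karthik and Livni-Navon~\cite{KL21} create gaps for parameterized Set Cover without PCPs, and the latter count collisions between codewords as we do. Their instances grow at least exponentially with the solution size, which for us is linear in the number of variables. Barto and Kozik~\cite{BK22} showed that a gap measured by the sizes of lists of labels can be obtained combinatorially. Our branching argument is in that spirit, but their polynomial blow-up would lose the exponent of $1/\gamma$. Low-degree extensions and random curves through prescribed points are standard tools~\cite{BFLS91,ALMSS98}.

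Finally, ETH was reported refuted in 2026, by $k$-SAT algorithms with running time $2^{O(n\log\log n/\sqrt{\log n})}$; see~\cite{MIT26}. These algorithms leave open \emph{Weak ETH}, which says that for no constant $c>0$ can 3SAT on $n$ variables be solved in time $O(2^{n^{1-c}})$. We make no use of the refutation. We state the lower bound as an unconditional reduction, so that it holds under the randomized form of either hypothesis.

\subsection{Our Contributions}

We give a self-contained proof of both halves of~\cite[Theorem 1.1]{DKM19}, in the following form.

\begin{theorem}\label{thm:main}
There is a proper $1.01$-agnostic learner with sample size $O(1/(\eps^2\gamma^2))$ and running time $\poly(d/\eps)\cdot2^{O(1/\gamma^2)}$. On the other hand, let $\alpha\ge1$ and $\zeta\in(0,1)$ be constants. If some proper $\alpha$-agnostic learner runs in time $\poly(d/\eps)\cdot2^{(1/\gamma)^{2-\zeta}}$, then 3SAT on $n$ variables has a randomized algorithm with running time $2^{O(n^{1-\zeta/4})}$.
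\end{theorem}

The two halves follow from Theorems~\ref{thm:alg} and~\ref{thm:lb}. Beyond linear algebra, their proofs use only the inequalities of Markov and Hoeffding and Bertrand's postulate.

The detailed statements in~\cite[Theorems 2.4 and 3.1]{DKM19} contain two refinements that Theorem~\ref{thm:main} does not need. The sample size for ratio $1+\delta$ does not depend on $\delta$, and the lower bound permits any dependence on $\eps$. We recover these briefly in Remark~\ref{rem:delta} and Section~\ref{sec:const}. Those are the only places where a margin bound or a PCP is cited.

\subsection{Our Techniques}

\paragraph{Overview of the Algorithm.}
Imagine a Perceptron that reads fresh examples and knows which ones are noisy. It updates only on its other mistakes, and so at most $1/\gamma^2$ times. While its error exceeds $1.01\cdot\opt_\gamma+\eps$, a constant fraction of its mistakes cause updates. It therefore reaches a good hypothesis within $O(1/\gamma^2)$ mistakes, and one bit per mistake describes the whole run. We try all such descriptions. Since the examples are fresh, the argument concerns the true error from the start, and no margin has to be maintained.

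\paragraph{Overview of the Computational Lower Bound.}
A halfspace that contains the centroid of some points contains one of those points. This turns Hitting Set, with solution size $k$ and sets of size at most $R$, into learning with margin about $1/(R\sqrt k)$. The \emph{number} of sets affects only $\eps$. So, for a small constant $c$, we can afford $2^{n^c}$ sets of size $n^c$, as long as $k=O(n)$.

With this much room a gap can be built by hand. The intended hitting set is the graph of a low-degree polynomial extending a satisfying assignment. If the formula is unsatisfiable, then any choice of one literal from each clause includes a complementary pair. Using this fact $t$ times forces a hitting set to accommodate $2^t$ conflicting partial assignments. Along a curve through their variables, it must then contain the graphs of $2^t$ different polynomials, and these graphs are nearly disjoint.

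\subsection{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and use $\be^i$ for standard basis vectors. A set $H$ \emph{hits} a family $\cE$ of sets if it intersects every member of $\cE$. A 3CNF formula is a set of clauses, each with three literals that need not be distinct. As in~\cite{DKM19}, we treat the minimum defining $\opt_\gamma$ as attained. Otherwise one uses a vector within $\eps$ of the infimum, which changes only the constant in front of $\eps$.

\section{Proper Agnostic Learning with the Perceptron}

This section proves the first half of Theorem~\ref{thm:main}, which is the case $\delta=0.01$ of the following.

\begin{theorem}\label{thm:alg}
For every $\delta\in(0,1]$ there is a deterministic proper $(1+\delta)$-agnostic learner with sample size $O(\log(2/\delta)/(\eps^2\gamma^2))$ and running time $\poly(d/\eps)\cdot(2/\delta)^{O(1/\gamma^2)}$.
\end{theorem}

Let $M=\lceil1/\gamma^2\rceil$. An example $(\bx,y)$ is a \emph{mistake} if $h_\bw(\bx)\ne y$ for the current vector $\bw$.

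\begin{algorithm}[h]
\caption{Perceptron with Skipped Updates}
\begin{algorithmic}[1]
\State Draw a sequence $S$ of $\lceil40M/\eps\rceil$ examples.
\State For each $J\subseteq[\lfloor40M/\delta\rfloor]$ with $|J|\le M$, start from $\bw=\mathbf 0$ and scan $S$ once. At the $j$-th mistake $(\bx,y)$, add $y\bx$ to $\bw$ if $j\in J$, and do nothing otherwise. Call the result $\bw_J$.
\State \Return the $\bw_J$ that makes the fewest errors on a fresh sample.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:list}
With probability at least $19/20$, some $J$ satisfies $\err_{0-1}(\bw_J)\le(1+\delta)\opt_\gamma+\eps$.
\end{lemma}

\begin{proof}
Let $\bw^*$ attain $\opt_\gamma$, and call $(\bx,y)$ \emph{clean} if $y\langle\bw^*,\bx\rangle>\gamma$. Extend $S$ to an infinite i.i.d.\ sequence, and consider the following ideal run from $\bw=\mathbf 0$. If $\err_{0-1}(\bw)\le(1+\delta)\opt_\gamma+\eps$, stop. Otherwise read the next example, add $y\bx$ to $\bw$ if it is a clean mistake, and repeat. Let $N$, $K$ and $C$ be the total numbers of examples read, mistakes and updates.

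An update raises $\langle\bw,\bw^*\rangle$ by at least $\gamma$ and raises $\|\bw\|_2^2$ by $2y\langle\bw,\bx\rangle+\|\bx\|_2^2\le1$. After $j$ updates we thus have $j\gamma\le\|\bw\|_2\le\sqrt j$. Hence $C\le M$, which is Novikoff's bound~\cite{Nov62}.

Condition on any history after which the run reads another example, and let $p=\err_{0-1}(\bw)$. That example is a mistake with probability $p$. Since $p>(1+\delta)\opt_\gamma+\eps$, it causes an update with probability at least
\[
p-\opt_\gamma\ \ge\ p-\frac{p-\eps}{1+\delta}\ \ge\ \frac{\delta p+\eps}{2}.
\]
Summing over all steps gives
\[
\E[\delta K+\eps N]\le2\,\E[C]\le2M.
\]
By Markov's inequality, with probability at least $19/20$ we have both $K\le40M/\delta$ and $N\le40M/\eps$. In that case the ideal run stops within $S$. Its final vector is $\bw_J$, where $J$ is the set of $j\le K$ such that its $j$-th mistake was clean.
\end{proof}

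\begin{proof}[Proof of Theorem~\ref{thm:alg}]
There are at most $(40e/\delta)^M$ sets $J$. By Hoeffding's inequality and a union bound, $O(M\log(2/\delta)/\eps^2)$ fresh examples estimate all the errors $\err_{0-1}(\bw_J)$ within $\eps$, with probability at least $19/20$. So, with probability at least $9/10$, the output has error at most $(1+\delta)\opt_\gamma+3\eps$. Each $J$ costs one pass over the examples. Replacing $\eps$ by $\eps/3$ gives the theorem.
\end{proof}

\begin{remark}\label{rem:delta}
The factor $\log(2/\delta)$ in the sample size can be removed. Count $(\bx,y)$ as a mistake when $y\langle\bw,\bx\rangle\le\gamma/2$, and update by $(\gamma/2)y\bx$. An update on a clean mistake lowers $\|\bw-\bw^*\|_2^2$ by at least $\gamma^2/2-\gamma^2/4$. Thus the ideal run has $\|\bw\|_2\le2$ and makes at most $M=\lceil4/\gamma^2\rceil$ updates. The proof of Lemma~\ref{lem:list} now yields a candidate of norm at most $2$ with $\err_{\gamma/2}\le(1+\delta)\opt_\gamma+\eps$. In Step 3, minimize the empirical $\gamma/2$-margin error over the candidates of norm at most $2$. With $O(1/(\eps^2\gamma^2))$ examples, and with probability $39/40$, every vector of norm at most $2$ has $\err_{0-1}$ at most its empirical $\gamma/2$-margin error plus $\eps$~\cite{BM02}. Hoeffding's inequality is then needed only for the one good candidate.
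\end{remark}

\section{Computational Hardness Results}

We now prove the second half of Theorem~\ref{thm:main}. As in~\cite{DKM19}, the learner may even spend nearly exponential time in the dimension.

\begin{theorem}\label{thm:lb}
Let $\alpha\ge1$ and $\zeta\in(0,1)$ be constants. If a proper $\alpha$-agnostic learner runs in time $2^{(1/\gamma)^{2-\zeta}}\cdot2^{d^{1-\zeta}}\cdot\poly(d/\eps)$, then 3SAT on $n$ variables has a randomized algorithm with running time $2^{O(n^{1-\zeta/4})}$.
\end{theorem}

\subsection{Reduction from Hitting Set to Learning}

Let $\cE$ be a family of nonempty subsets of a finite set $U$, each of size at most $R$. We work in dimension $d=|U|+1$, with one coordinate for each $u\in U$ and an extra coordinate $*$. Define the following examples, all of which lie in $\B_d$:
\[
\bx_u=\frac12\be^u-\frac1{4R}\be^*\ \text{ with label }-1\quad(u\in U),
\qquad
\bx_E=\frac1{|E|}\sum_{u\in E}\bx_u\ \text{ with label }+1\quad(E\in\cE).
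\]

\begin{lemma}\label{lem:centroid}
Let $k\ge1$ and $\gamma=1/(5R\sqrt{k+1})$.
\begin{itemize}
\item (Completeness) If $H$ hits $\cE$ and $|H|\le k$, then some unit vector has margin greater than $\gamma$ on every example other than the $\bx_u$ with $u\in H$.
\item (Soundness) Given any halfspace, let $H$ be the set of $u$ for which it misclassifies $\bx_u$. If it classifies $\bx_E$ correctly, then $H$ intersects $E$.
\end{itemize}
\end{lemma}

\begin{proof}
The vector $\bw=\be^*+\sum_{u\in H}\be^u$ has norm at most $\sqrt{k+1}$. It satisfies $\langle\bw,\bx_u\rangle=-\frac1{4R}$ for $u\notin H$, and $\langle\bw,\bx_E\rangle=\frac{|E\cap H|}{2|E|}-\frac1{4R}\ge\frac1{4R}$ for $E\in\cE$. Normalizing it proves completeness. For soundness, $\langle\bw,\bx_E\rangle\ge0$ implies $\langle\bw,\bx_u\rangle\ge0$ for some $u\in E$.
\end{proof}

\subsection{Reduction from 3SAT to Gap Hitting Set}

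\begin{lemma}\label{lem:gap}
Fix integers $r,t\ge1$. From a 3CNF formula $\varphi$ on $n$ variables one can compute, in time $2^{O(n^{2/r}\log n)}$, an integer $k=O(n)$, a set $U$ of size $O(n^{1+1/r})$, and a family $\cE$ of subsets of $U$, each of size at most $R=O(n^{2/r})$, with the following properties.
\begin{itemize}
\item (Completeness) If $\varphi$ is satisfiable, then some subset of $U$ of size $k$ hits $\cE$.
\item (Soundness) If $\varphi$ is unsatisfiable, then every $H\subseteq U$ that hits $\cE$ has $|H|\ge2^{t-1}k$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $m=\lceil n^{1/r}\rceil$ and $L=2^t$. Choose a prime $q$ between $2rtL^3m$ and $4rtL^3m$, so that $q=O(n^{1/r})$, and let $\F=\F_q$. Identify the variables of $\varphi$ with distinct points of $[m]^r\subseteq\F^r$. Let $\cP$ be the space of $r$-variate polynomials over $\F$ of total degree at most $rm$. Say that $f\in\cP$ \emph{satisfies} the literal $v$ if $f(v)=1$, the literal $\neg v$ if $f(v)=0$, and a set of literals if it satisfies each of them.

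Put $U=\F^r\times\F$ and $k=q^r$. Each $f\in\cP$ has a graph $G_f=\{(p,f(p)):p\in\F^r\}\subseteq U$ of size $k$. For a set $T$ of literals, define
\begin{align*}
\cE_0(T)&=\{E\subseteq U:\ |E|\le q^2,\text{ and $E$ intersects $G_f$ for every $f\in\cP$ satisfying $T$}\},\\
\cE_{j+1}(T)&=\{E_1\cup E_2\cup E_3:\ \ell_1\vee\ell_2\vee\ell_3\text{ is a clause of $\varphi$, and }E_i\in\cE_j(T\cup\{\ell_i\})\text{ for each }i\}.
\end{align*}
The output is $\cE=\cE_t(\emptyset)$. Its members have size at most $R=3^tq^2$.

\paragraph{Running Time.}
We need only the $\poly(n)$ families $\cE_j(T)$ with $|T|+j\le t$. Each has at most $(|U|+1)^R=2^{O(n^{2/r}\log n)}$ members. Whether $f$ satisfies $T$ and has a graph avoiding a given set $E$ of size at most $q^2$ depends on its values at no more than $q^2+t$ points. To test whether $E\in\cE_0(T)$, we try all values at these points, and solve a linear system to see whether some $f\in\cP$ takes them. The other families are computed from the recursion. All of this fits in the stated time.

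\paragraph{Completeness.}
By interpolation on $[m]^r$, a satisfying assignment extends to some $f\in\cP$. We claim that $G_f$ hits $\cE_j(T)$ whenever $f$ satisfies $T$. For $j=0$ this is the definition. For a member $E_1\cup E_2\cup E_3$ of $\cE_{j+1}(T)$, the polynomial $f$ satisfies some literal $\ell_i$ of the corresponding clause, so $G_f$ intersects $E_i$ by induction. In particular, $G_f$ hits $\cE$.

\paragraph{Soundness.}
Let $\varphi$ be unsatisfiable and let $H$ hit $\cE$. We first find many conflicting sets of literals.

Suppose that $H$ hits $\cE_{j+1}(T)$, and call a literal $\ell$ \emph{good} if $H$ hits $\cE_j(T\cup\{\ell\})$. Every clause has a good literal. Otherwise $H$ would miss some $E_i\in\cE_j(T\cup\{\ell_i\})$ for each of its three literals, and hence miss their union. As $\varphi$ is unsatisfiable, no assignment makes all good literals true. So there is a variable $v$ such that $H$ hits both $\cE_j(T\cup\{v\})$ and $\cE_j(T\cup\{\neg v\})$.

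Branch in this way to depth $t$, starting from $\cE_t(\emptyset)$. We obtain sets $T_1,\dots,T_L$, of at most $t$ literals each, such that $H$ hits every $\cE_0(T_i)$. Any two of them \emph{conflict}: one contains a literal whose negation is in the other.

Next we count the elements of $H$ along curves. Let $v_1,\dots,v_b$ be the variables occurring in $T_1,\dots,T_L$, so $b\le tL$. Interpolate a polynomial map $\Gamma:\F\to\F^r$ of degree less than $b$ with $\Gamma(a)=v_a$ for $a\in[b]$. For $z\in\F^r$ set
\[
\Gamma_z(s)=\Gamma(s)+z\prod_{a=1}^b(s-a).
\]
For $p\in\F^r$ write $H_p=\{\sigma\in\F:(p,\sigma)\in H\}$.

Fix $z$. The set $(\Gamma_z(\F)\times\F)\setminus H$ has at most $q^2$ elements and is missed by $H$, so it belongs to no $\cE_0(T_i)$. Hence for each $i$ some $f_i\in\cP$ satisfies $T_i$ and has a graph avoiding this set. In other words,
\[
f_i(\Gamma_z(s))\in H_{\Gamma_z(s)}\qquad\text{for all }s\in\F.
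\]
The univariate polynomials $f_i\circ\Gamma_z$ have degree at most $rmb$. Any two of them differ at some $a\in[b]$, because the sets $T_i$ conflict. So any two agree at no more than $rmb$ points. Discard these points of agreement and the points of $[b]$. This removes at most $\binom L2rmb+b\le rtL^3m\le q/2$ values of $s$, and at each remaining value $H_{\Gamma_z(s)}$ contains $L$ distinct elements. Therefore
\[
\sum_{s\in\F\setminus[b]}|H_{\Gamma_z(s)}|\ \ge\ \frac{Lq}2 .
\]
Now average over a uniformly random $z$. For each $s\notin[b]$ the point $\Gamma_z(s)$ is uniform in $\F^r$, so the left side has mean $(q-b)|H|/k$. It follows that $|H|\ge Lk/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

Given $\varphi$, apply Lemma~\ref{lem:gap} with $r=\lceil16/\zeta\rceil$ and a constant $t$ such that $2^{t-1}>\alpha+1$. If $\emptyset\in\cE$, then nothing hits $\cE$, so $\varphi$ is unsatisfiable and we reject. Otherwise form the examples and the margin $\gamma$ of Lemma~\ref{lem:centroid}. Give weight $1$ to each $\bx_u$ and weight $2^{t-1}k$ to each $\bx_E$. Let $Z$ be the total weight, and let $\D$ be the distribution proportional to the weights. Run the learner on $\D$ with $\eps=k/Z$. Accept if the examples misclassified by its output have total weight at most $(\alpha+1)k$.

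If $\varphi$ is satisfiable, then $\opt_\gamma\le k/Z$ by the completeness parts of the two lemmas, and we accept with probability at least $9/10$. Conversely, suppose that we accept. Then no $\bx_E$ is misclassified. By Lemma~\ref{lem:centroid}, the misclassified $\bx_u$ give a hitting set of size at most $(\alpha+1)k<2^{t-1}k$. By Lemma~\ref{lem:gap}, $\varphi$ is satisfiable.

It remains to bound the time. Both $d=|U|+1$ and $1/\gamma^2=25R^2(k+1)$ are $O(n^{1+4/r})$, and $(1+4/r)(1-\zeta/2)\le1-\zeta/4$. Hence $(1/\gamma)^{2-\zeta}+d^{1-\zeta}=O(n^{1-\zeta/4})$. Both $1/\eps$ and the time to construct $\D$ are $2^{O(n^{2/r}\log n)}$, where $2/r\le1/8$. The total is $2^{O(n^{1-\zeta/4})}$. This proves Theorem~\ref{thm:lb}, and with it Theorem~\ref{thm:main}.\qed

\subsection{Lower Bound for Constant $\eps$}\label{sec:const}

The proof above uses a very small $\eps$. In~\cite[Theorem 3.1]{DKM19} the running time may depend on $\eps$ arbitrarily. For this refinement we do use the same PCP as that paper, but Lemma~\ref{lem:centroid} shortens the reduction.

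\begin{theorem}[\cite{MR10}]\label{thm:mr}
For every constant $\nu>0$ there are a finite alphabet $\Sigma$ and a polynomial time reduction that maps a 3CNF formula of size $N$ to a system of $N^{1+o(1)}$ constraints, each on two $\Sigma$-valued variables. If the formula is satisfiable, then so is the system. Otherwise no assignment satisfies more than a $\nu$ fraction of the constraints.
\end{theorem}

\begin{proposition}
Let $\alpha\ge1$ and $\zeta\in(0,1)$ be constants, and let $g$ be any function. If a proper $\alpha$-agnostic learner runs in time $2^{(1/\gamma)^{2-\zeta}}\cdot2^{d^{1-\zeta}}\cdot g(1/\eps)$, then 3SAT on formulas of size $N$ has a randomized algorithm with running time $2^{O(N^{1-\zeta/4})}$.
\end{proposition}

By sparsification, such an algorithm contradicts randomized Weak ETH, and hence randomized ETH~\cite[Corollary 2.3 and Theorem 7.1]{MIT26}.

\begin{proof}
Apply Theorem~\ref{thm:mr} with $\nu<1/(32\alpha^2)$, obtaining $C$ constraints on a set $V$ of at most $2C$ variables. Reject if some constraint accepts no pair of labels. Put $U=V\times\Sigma$, $k=|V|$ and $R=2|\Sigma|$. For a constraint $c$ on $v,v'$, let $U_c=\{v,v'\}\times\Sigma$. Let $\cE_c$ consist of the subsets of $U_c$ that intersect every pair $\{(v,\sigma),(v',\sigma')\}$ accepted by $c$. If $H$ hits $\cE_c$, then $U_c\setminus H\notin\cE_c$, so $H$ contains an accepted pair.

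Apply Lemma~\ref{lem:centroid} to $\bigcup_c\cE_c$. Each constraint $c$ contributes weight $1$ to every $\bx_u$ with $u\in U_c$, and weight $9\alpha$ to every $\bx_E$ with $E\in\cE_c$. The total weight is $Z\le C(R+9\alpha2^R)$. Run the learner on the resulting distribution with the constant $\eps=2/(R+9\alpha2^R)$, and accept if the misclassified weight is at most $4\alpha C$. Since $d$ and $1/\gamma^2$ are at most $N^{1+o(1)}$, the running time is as claimed.

The graph of a satisfying assignment hits every $\cE_c$ and shows that $\opt_\gamma\le2C/Z$. As $\eps Z\le2C$, we then accept with probability at least $9/10$. Conversely, suppose that we accept, and let $H$ be as in the soundness part of Lemma~\ref{lem:centroid}. At least half of the constraints $c$ contribute at most $8\alpha$ to the misclassified weight. For each of these, $H$ hits $\cE_c$ and $|H\cap U_c|\le8\alpha$. Independently give each variable $v$ a uniformly random label $\sigma$ with $(v,\sigma)\in H$, or any label if there is none. Each such constraint is satisfied with probability at least $(4\alpha)^{-2}$. So some assignment satisfies at least a $1/(32\alpha^2)>\nu$ fraction of the constraints, and the formula is satisfiable.
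\end{proof}

\section{Conclusions and Open Problems}

Both nearly matching bounds for constant factor proper learning have elementary proofs. The upper bound is Novikoff's argument with one guessed bit per mistake. The lower bound needs no PCP because the margin depends on the sizes of the sets to be hit and not on their number. The price is that Lemma~\ref{lem:gap} takes subexponential rather than polynomial time, and leads to a very small $\eps$. We do not know whether the lower bound for constant $\eps$ has a comparably short proof without PCPs.

\end{document}
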